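# A GAUSSIAN COMPARISON FOR ARBITRARY EVENTS AND A SHARP THRESHOLD FOR ROBUST LAGRANGE DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the saddle point of a convex-concave problem having a Gaussian bilinear term with the solution of Gordon's auxiliary problem. Under a nondegeneracy condition, and for saddle points whose two components are nonzero, the first law is dominated by the second on all Borel sets, up to an explicit weight. We apply this to robust conical programs with Gaussian data, a compact uncertainty set and a Slater point at the origin. For a second-order cone constraint with $m$ rows, $n\sim\alpha m$ variables and an uncertainty ball of dimension proportional to $m$, we find an explicit threshold $\alpha_c>0$. Below it, for each lower semicontinuous convex objective finite at the origin, the robust and optimistic dual values are exactly equal, except with exponentially small probability. Above it, for each nonzero linear objective, there is a gap with high probability, and the number of scenarios needed to close it has order $m^{2/5}$.

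2020 *Mathematics Subject Classification.* 90C46, 90C17, 60G15.

*Key words and phrases.* Lagrange duality, robust conical programming, Gaussian min-max theorem, phase transition.

## 1. Introduction

Let $S$ be a closed convex cone in a real locally convex Hausdorff space, with dual cone $S^\oplus$. Let $f$ be a proper convex function on $\mathbb R^n$, and let $g_u$, $u\in\mathcal U$, be $S$-convex mappings on $\mathbb R^n$. The robust conical program and its optimistic Lagrange dual are

$$(RP)\qquad \inf\{f(x):\ g_u(x)\in-S\ \text{ for all }u\in\mathcal U\},$$

$$(OLD)\qquad \sup_{\lambda\in S^\oplus}\ \sup_{u\in\mathcal U}\ \inf_{x}\{f(x)+\langle\lambda,g_u(x)\rangle\}.$$

Their values satisfy $v(OLD)\le v(RP)$. Equality is known as "primal worst equals dual best".

Beck and Ben-Tal [4] proved equality under a Slater condition for scalar constraints, each concave in its own uncertain parameter; see [21] for a general theory of that case. For a general cone, the components of the constraint share the parameter, and concavity is not sufficient. Li, Jeyakumar and Lee [13] therefore assumed that a set of dual certificates is closed and convex. Fang, Li and Yao [10] introduced a weaker condition $(CQ)$ of this kind. For continuous $g_u$, it is equivalent to equality under all linear perturbations of $f$ (see also [8]). These characterizations leave open how often equality occurs, and how many scenarios are needed when it fails.

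The aim of this paper is to study both questions for Gaussian data. The usual tool for such problems is the convex Gaussian min-max theorem (cf. [12, 17, 18]). It compares optimal values, so it detects a property of the solution when forbidding that property changes the value appreciably. A zero gap, or an exact number of scenarios, need not be such a property. We obtain the following results.

(a) Theorem 3.2 compares the laws of the solutions themselves, on every Borel set. It holds for any maximal monotone operator satisfying a nondegeneracy condition, and it needs no smoothness.

(b) Theorem 4.2 treats Gaussian robust programs with compact $\mathcal U$ and a Slater point at the origin. It bounds the probability that a given number of scenarios is needed in terms of the projections of multiples of one Gaussian vector onto a fixed convex set.

(c) Theorem 5.1 treats the structured robust least squares constraint of [9],

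$$\Big|\Big(A_0+\rho\sum_{j=1}^q u_jA_j\Big)x\Big|\le1\quad\text{for all }u\in\mathbb R^q,\ |u|\le1, \tag{1.1}$$

where the $A_j$ are independent standard Gaussian $m\times n$ matrices, $\rho>0$, $q/m\to\beta>0$ and $n/m\to\alpha$. With $\ell:=\sqrt{1+\rho^2}$ and $V:=\ell+\rho\sqrt\beta$, the threshold is

$$\alpha_c:=\frac V{\ell^2}\left(V-\frac{\sqrt{\beta+4\rho^2\ell^2(1+\sqrt\beta)^2}-\sqrt\beta}{2\rho}\right). \tag{1.2}$$

For example, $\alpha_c\approx0.218$ when $\beta=1$ and $\rho=1/2$. If $\alpha<\alpha_c$, one scenario suffices with high probability for each fixed lower semicontinuous (lsc) convex objective finite at $0$. If $\alpha>\alpha_c$, each fixed nonzero linear objective needs order $m^{2/5}$ scenarios with high probability. We also show that $(CQ)$ holds with high probability for small $\alpha>0$. The exact threshold for $(CQ)$, which concerns all perturbations at once, is not determined here.

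Section 2 collects notation and three lemmas. Section 3 proves the comparison theorem, and Section 4 applies it to robust conical programs. Section 5 is devoted to (1.1).

## 2. Notations and preliminary results

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The standard normal density on $\mathbb R$ is $\varphi$. For a closed convex set $K$, the symbols $N_K$ and $d(\cdot,K)$ denote the normal cone and the distance. A square matrix $Z$ is *monotone* if $\langle Ze,e\rangle\ge0$ for all $e$. Its principal minors are then nonnegative.

We write $\mathbb E[F;\mathcal A]$ for the integral of $F$ over the event $\mathcal A$. Probability measures are completed, so projections of Borel sets are measurable.

The first lemma is the Kac–Rice formula (cf. [3]), in a form valid for Lipschitz data.

**Lemma 2.1.** *Let $\Omega$ be a Borel subset of an open set $O\subseteq\mathbb R^k$. Let $L:O\to\mathbb R^{k\times D}$ and $c:O\to\mathbb R^k$ be locally Lipschitz, with $L(s)$ of rank $k$. Let $\omega$ be standard Gaussian in $\mathbb R^D$, and let $p_s$ be the density of $L(s)\omega$. Then, for Borel $F\ge0$,*

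$$\mathbb E\sum_{\substack{s\in\Omega\\L(s)\omega=c(s)}}F(s,\omega)=\int_\Omega p_s(c(s))\,\mathbb E\Big[F(s,\omega)\,\big|\det\partial_s(L(s)\omega-c(s))\big|\ \Big|\ L(s)\omega=c(s)\Big]ds.$$

*Proof.* After splitting $\Omega$ and permuting columns, we may assume that $L=(L_1,L_2)$ with $L_1$ invertible on $O$. The equation then reads $\omega_1=\Psi(s):=L_1^{-1}(c-L_2\omega_2)$. Let $\varphi_k$ be the density of $\omega_1$. For fixed $\omega_2$, the area formula [11, 3.2.5] turns the expectation over $\omega_1$ into $\int_\Omega F\,\varphi_k(\Psi)\,|\det\Psi'|\,ds$. Differentiation gives

$$|\det\Psi'|=|\det\partial_s(L\omega-c)|\,/\,|\det L_1|.$$

Finally, $\varphi_k(\Psi)|\det L_1|^{-1}\mathbb P(d\omega_2)$ is $p_s(c(s))$ times the conditional law of $\omega_2$. Tonelli's theorem gives the result. □

**Lemma 2.2.** *Let $A,B$ be $k\times k$ matrices with $\langle Ae,Be\rangle\ge0$ for all $e$. Let $E_1\perp E_2$ be subspaces of $\mathbb R^k$, with orthogonal projections $P_1,P_2$. Let $W:E_1\to E_2$ be a standard Gaussian matrix, extended by zero on $E_1^\perp$. Then there are numbers $D_{ij}\ge0$, vanishing for $i>\dim E_1$, such that*

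$$|\det(A+(s_1P_1+s_2P_2)B)|=\sum_{i,j}D_{ij}s_1^is_2^j\quad\text{for }s_1,s_2\ge0, \tag{2.1}$$

$$\mathbb E\,|\det(A+(W^T-W)B)|=\sum_j j!\,D_{jj}. \tag{2.2}$$

*Proof.* Suppose first that $B$ is invertible, so that $Z:=AB^{-1}$ is monotone. Choose an orthonormal basis in which $E_1,E_2$ correspond to index sets $I_1,I_2$. For every monotone $T$,

$$|\det(A+TB)|=|\det B|\det(Z+T)=|\det B|\sum_{R,R'}\pm\det T_{R,R'}\,\det Z_{R^c,R'^c}.$$

Here $R,R'$ run over index sets of equal size, and the sign is $+$ when $R=R'$. Let $D_{ij}$ be $|\det B|$ times the sum of $\det Z_{R^c,R^c}$ over the sets $R$ consisting of $i$ elements of $I_1$ and $j$ elements of $I_2$. Then $D_{ij}\ge0$ and (2.1) holds.

Now let $T=W^T-W$. Its minor $\det T_{R,R'}$ vanishes unless $R,R'\subseteq I_1\cup I_2$, and it is then either zero or

$$\pm\det W_{R'\cap I_2,\,R\cap I_1}\,\det W_{R\cap I_2,\,R'\cap I_1}.$$

Distinct minors of $W$ are orthogonal in $L^2$, and a minor of order $j$ has second moment $j!$. So only the terms with $R=R'$ and equally many indices in $I_1$ and $I_2$ survive the expectation. These principal minors of $T$ are nonnegative, which proves (2.2).

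In general, if $\ker A\cap\ker B\ne\{0\}$, all the determinants vanish. Otherwise $B+\varepsilon A$ is invertible for $\varepsilon>0$, because $|(B+\varepsilon A)e|^2\ge|Be|^2+\varepsilon^2|Ae|^2$. Apply the first case to $(A,B+\varepsilon A)$ and let $\varepsilon\to0$. □

The last lemma is the classical optimality condition for trust region problems (cf. [15]).

**Lemma 2.3.** *A unit vector $u$ maximizes $|y+Mu|$ on the unit ball if and only if $M^T(y+Mu)=\mu u$ for some $\mu\ge\|M\|^2$. The unit maximizers are then the unit vectors in $u+\ker(\mu I-M^TM)$, and they all have the same $\mu$.*

*Proof.* The equation expresses stationarity on the sphere. When it holds, every unit vector $u'$ satisfies

$$|y+Mu'|^2-|y+Mu|^2=-\langle u'-u,(\mu I-M^TM)(u'-u)\rangle.$$

The multiples of the vectors $u'-u$ are dense, and a convex function attains its maximum over the ball on the sphere. The assertions follow. □

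## 3. Comparison theorem for Gaussian saddle point problems

From now on, $H\in\mathbb R^{N\times n}$, $\xi\in\mathbb R^N$ and $\eta\in\mathbb R^n$ have independent standard Gaussian entries. Put $d:=n+N$, and let $\mathcal M\subseteq\mathbb R^d\times\mathbb R^d$ be the graph of a maximal monotone operator. We write its points as $\zeta=(v,v^*)$, where $v=(x,z)$ and $v^*=(x^*,z^*)$ lie in $\mathbb R^n\times\mathbb R^N$. For $x,z\ne0$, set

$$\theta:=x/|x|,\qquad\nu:=z/|z|,\qquad a:=\langle\xi,\nu\rangle,\qquad b:=\langle\eta,\theta\rangle.$$

A point $\zeta\in\mathcal M$ with $x,z\neq0$ is a *primary solution* if

$$x^*=-H^Tz,\qquad z^*=Hx, \tag{3.1}$$

and an *auxiliary solution* if

$$x^*=|z|(\eta-a\theta),\qquad z^*=|x|(\xi-b\nu),\qquad a>0,\quad b>0. \tag{3.2}$$

Suppose, for instance, that $\mathcal M$ is the graph of $(\partial_x\psi,\partial_z(-\psi))$ for a convex-concave function $\psi$. Then (3.1) describes the saddle points of $\psi+\langle z,Hx\rangle$. Likewise, (3.2) describes those of Gordon's auxiliary function $\psi+|x|\langle\xi,z\rangle-|z|\langle\eta,x\rangle$ on the region $a,b>0$.

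Solutions of both kinds lie in

$$\Sigma:=\{\zeta\in\mathcal M:\ x\ne0,\ z\ne0,\ \langle v,v^*\rangle=0\}.$$

**Definition 3.1.** A *secant direction* at $\zeta\in\Sigma$ is a limit of vectors $(\zeta_k-\zeta_k')/|\zeta_k-\zeta_k'|$, where $\zeta_k\ne\zeta_k'$ belong to $\Sigma$ and tend to $\zeta$. We call $\mathcal M$ *nondegenerate* if there is no $\zeta\in\Sigma$ at which $\zeta/|\zeta|$ is a secant direction.

For example, $\mathcal M$ is nondegenerate if it is strongly monotone in $x$ or in $z$. Indeed, a secant direction $(e,e^*)$ with a nonzero component in that variable has $\langle e,e^*\rangle>0$.

**Theorem 3.2.** *Let $\mathcal M$ be nondegenerate. Almost surely there is at most one primary solution $\zeta_P$ and at most one auxiliary solution $\zeta_A$. For every Borel set $E\subseteq\mathbb R^{2d}$,*

$$\mathbb P(\zeta_P\in E)\le\sqrt{2\pi}\ \mathbb E[\,a+b\,;\ \zeta_A\in E\,], \tag{3.3}$$

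$$\mathbb P(\zeta_P\in E)\le2\sqrt{2\pi}\ \mathbb E[\,a+b\,;\ \zeta_A\in E,\ ab\le n\,]. \tag{3.4}$$

*Each event includes the existence of the solution, and $a,b$ are evaluated at $\zeta_A$. In particular, $a+b\le|\xi|+|\eta|$.*

*Proof.* **Step 1: parametrization of $\Sigma$.** Fix $\zeta=(v,v^*)\in\Sigma$. Choose a skew matrix $R$ with $Rv=-v^*$, and let $P$ be the projection onto $v^\perp$. We claim that

$$\Lambda(e,e^*):=P(e+e^*+Re)$$

is bi-Lipschitz on a neighbourhood of $\zeta$ in $\Sigma$.

If not, $\Lambda$ annihilates a secant direction $(e,e^*)$ at $\zeta$. Monotonicity and the equation of $\Sigma$ give

$$\langle e,e^*\rangle\ge0,\qquad\langle e,v^*\rangle+\langle v,e^*\rangle=0. \tag{3.5}$$

The second relation says that $e^*+Re\perp v$, so $e^*+Re=-Pe$. The first then gives $-|Pe|^2\ge0$. Hence $e=tv$ and $e^*=-Re=tv^*$ for some $t$, which contradicts nondegeneracy.

Consequently, $\Sigma$ is a countable disjoint union of Borel pieces, each the image of a bounded Borel set $\Omega\subseteq\mathbb R^{d-1}$ under an injective Lipschitz map $s\mapsto(v(s),v^*(s))$. We take the pieces so small that $x$ and $z$ stay away from zero, and that $v^\perp$ has a smooth orthonormal frame $Q(v)\in\mathbb R^{d\times(d-1)}$ nearby. Extend the parametrization to a Lipschitz map on a neighbourhood of $\Omega$.

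Almost every $s\in\Omega$ is a point of density of $\Omega$ and a point of differentiability. At such a point, every pair $(e,e^*)$ in the range of the derivative $(\dot v,\dot v^*)$ satisfies (3.5).

**Step 2: the two random fields.** The equations in (3.1) and (3.2) are $X_P(v)+v^*=0$ and $X_A(v)+v^*=0$, where

$$X_P(v):=(H^Tz,-Hx),\qquad X_A(v):=\big(\langle\xi,z\rangle\theta-|z|\eta,\ \langle\eta,x\rangle\nu-|x|\xi\big).$$

Both fields are orthogonal to $v$ and linear in the Gaussian data. On $\Sigma$, each equation is therefore equivalent to the $d-1$ equations $Q^T(X+v^*)=0$.

Fix $s$ as in Step 1, and decompose

$$H=\mu\,\nu\theta^T+\xi^\perp\theta^T-\nu(\eta^\perp)^T+W.$$

Here $\mu\in\mathbb R$, $\xi^\perp\in\nu^\perp$, $\eta^\perp\in\theta^\perp$ and $W:\theta^\perp\to\nu^\perp$ are independent and standard Gaussian. In the auxiliary problem, write $\xi=a\nu+\xi^\perp$ and $\eta=b\theta+\eta^\perp$, and put $\mu:=a-b$. In both problems the field at $v$ equals

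$$\big(|z|(\mu\theta-\eta^\perp),\ -|x|(\mu\nu+\xi^\perp)\big).$$

This expression is a linear isomorphism from the triples $(\mu,\xi^\perp,\eta^\perp)$ onto $v^\perp$. So Lemma 2.1 applies, and conditioning on a solution at $s$ fixes the same triple in both problems.

Let $H_0:=\mu\,\nu\theta^T+\xi^\perp\theta^T-\nu(\eta^\perp)^T$, which equals $\xi\theta^T-\nu\eta^T$ in the auxiliary problem. Put

$$R:=\begin{pmatrix}0&H_0^T\\-H_0&0\end{pmatrix},$$

so that $Rv=-v^*$. Let $P_1,P_2$ be the projections onto $\theta^\perp\times\{0\}$ and $\{0\}\times\nu^\perp$, both subspaces of $v^\perp$. Direct differentiation gives

$$DX_P=R+\begin{pmatrix}0&W^T\\-W&0\end{pmatrix},\qquad DX_A=R+\frac{a|z|}{|x|}P_1+\frac{b|x|}{|z|}P_2.$$

At a solution, the derivative of $Q^T(X+v^*)$ in $s$ is thus $A+Q^T(DX-R)Q\,B$, where

$$A:=Q^T(\dot v^*+R\dot v),\qquad B:=Q^T\dot v.$$

By (3.5), the range of $\dot v^*+R\dot v$ lies in $v^\perp$, and $\langle Ae,Be\rangle=\langle\dot v^*e,\dot ve\rangle\ge0$. Hence Lemma 2.2 applies, with the same numbers $D_{ij}(s)$ for both problems. They vanish for $i\ge n$.

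**Step 3: comparison of expected numbers.** By Lemmas 2.1 and 2.2, the expected number of primary solutions in $E$ on the given piece is

$$\int_\Omega\mathbf 1_E\,\chi(s)\,\varphi(\mu)\sum_j j!\,D_{jj}\,ds. \tag{3.6}$$

Here $\chi(s)$ is the density of $(\xi^\perp,\eta^\perp)$ divided by the Jacobian of the isomorphism in Step 2. The expected sum of $a+b$ over the auxiliary solutions in $E$ on that piece is

$$\int_\Omega\mathbf 1_E\,\chi(s)\int_{\max\{0,\mu\}}^\infty(a+b)\,\varphi(a)\varphi(b)\sum_{i,j}D_{ij}\Big(\frac{a|z|}{|x|}\Big)^i\Big(\frac{b|x|}{|z|}\Big)^j\,da\,ds, \tag{3.7}$$

where $b=a-\mu$.

Discard the terms with $i\ne j$ and substitute $t=ab$. Since $dt=(a+b)\,da$ and $\varphi(a)\varphi(b)=\varphi(\mu)e^{-t}/\sqrt{2\pi}$, the inner integral is at least

$$\frac{\varphi(\mu)}{\sqrt{2\pi}}\sum_jD_{jj}\int_0^\infty t^je^{-t}\,dt=\frac{\varphi(\mu)}{\sqrt{2\pi}}\sum_j j!\,D_{jj}.$$

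Thus (3.6) is at most $\sqrt{2\pi}$ times (3.7).

The median of a gamma distribution is below its mean [7], so $\int_0^nt^je^{-t}dt\ge j!/2$ for $j<n$. Imposing $ab\le n$ therefore costs at most a factor $2$. Summing over the pieces proves (3.3) and (3.4), provided the solutions are unique.

**Step 4: uniqueness.** The formulas of Step 3, without the weight $a+b$, give finite expected numbers of solutions on each piece. So both solution sets are almost surely countable.

Two primary solutions satisfy $\langle v_1-v_2,v_1^*-v_2^*\rangle=0$. For two auxiliary solutions, (3.2) gives

$$\begin{aligned}\langle v_1-v_2,v_1^*-v_2^*\rangle={}&-(1-\langle\theta_1,\theta_2\rangle)(a_2|x_1||z_2|+a_1|x_2||z_1|)\\&-(1-\langle\nu_1,\nu_2\rangle)(b_1|x_1||z_2|+b_2|x_2||z_1|).\end{aligned}$$

By monotonicity, this product also vanishes, and $\theta_1=\theta_2$, $\nu_1=\nu_2$.

In either case, the equations hold on the whole segment $[\zeta_1,\zeta_2]$. For each $(w,w^*)\in\mathcal M$, the function $\langle v-w,v^*-w^*\rangle$ is affine on the segment and nonnegative at its ends. By maximality, the segment lies in $\mathcal M$. Two distinct solutions would therefore give uncountably many, and uniqueness follows. □

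**Remark 3.3.** (a) The constant in (3.3) is optimal. If $\mathcal M=\{(x,z)\}\times\mathbb R^d$ with $x,z\ne0$, only $D_{00}$ is nonzero, and equality holds for every $E$.

(b) The auxiliary function is due to Gordon [12], and the two-sided comparison of values for convex problems is due to [17, 18]. For the Lasso, Miolane and Montanari [14] obtained distributional and sparsity results from that comparison by additional arguments. Amelunxen and Bürgisser [1] expressed the law of the solution of a fully Gaussian conic linear program through curvature measures. Asgari, Montanari and Saeed [2] applied the Kac–Rice formula to smooth empirical risks on the exponential scale. The new feature of Theorem 3.2 is the inequality between the two laws, valid in every dimension and for every event.

## 4. Lagrange duality for random robust conical programming

Let $\mathcal U$ be a nonempty compact metric space. Let $\Phi_u(y)$ be $S$-convex in $y\in\mathbb R^N$ and jointly continuous in $(u,y)$. Throughout this section we assume that

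$$g_u(x)=\Phi_u(Hx),\qquad\Phi_u(0)\in-\operatorname{int}S\quad\text{for each }u\in\mathcal U. \tag{4.1}$$

An objective $f$ is *admissible* if it is proper, lsc, convex and finite at $0$. It may include a linear perturbation and the indicator function of a closed convex set containing $0$.

For $\mathcal V\subseteq\mathcal U$, put

$$K_{\mathcal V}:=\{y:\Phi_u(y)\in-S\text{ for all }u\in\mathcal V\},\qquad v(\mathcal V):=\inf\{f(x):Hx\in K_{\mathcal V}\}.$$

Write $K:=K_{\mathcal U}$, and let $\Pi$ be the projection onto $K$. By compactness of $\mathcal U$, we have $0\in\operatorname{int}K$.

The *scenario number* $\kappa(f,H)$ is the least cardinality of a finite set $\mathcal V$ with $v(\mathcal V)=v(RP)$. Similarly, for $w\in\mathbb R^N$, let $\kappa_0(w)$ be the least cardinality of a finite set $\mathcal V$ with $d(w,K_{\mathcal V})=d(w,K)$. Either number is $\infty$ if there is no such set. Note that $\kappa_0(w)=0$ exactly when $w\in K$.

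**Proposition 4.1.** *Let $f$ be admissible.*

(i) *$v(RP)=v(OLD)$ if and only if $\kappa(f,H)\le1$.*

(ii) *The function $\kappa_0$ is Borel. If $z\in N_K(y)$ and $t>0$, then $\kappa_0(y+tz)$ is the least cardinality of a finite $\mathcal V$ with $z\in N_{K_{\mathcal V}}(y)$. In particular, it does not depend on $t$.*

(iii) *If $x$ solves $(RP)$, then*

$$\kappa(f,H)=\min\{\kappa_0(Hx+z):\ z\in N_K(Hx),\ -H^Tz\in\partial f(x)\},$$

*and the set on the right is nonempty.*

*Proof.* If $Hx\in K_{\{u\}}$ and $0<t<1$, then $\Phi_u(tHx)\in-\operatorname{int}S$. So $tx$ is feasible for all nearby scenarios. Since $f(tx)\le tf(x)+(1-t)f(0)$, the function $v(\{u_1,\dots,u_j\})$ is upper semicontinuous on $\mathcal U^j$ and attains its maximum. Lagrange duality under the Slater condition [20, Section 2.9] gives $v(OLD)=\max_uv(\{u\})$. This proves (i).

The same attainment argument shows that $\{\kappa_0\le j\}$ is the set on which two Lipschitz functions agree, namely $d(\cdot,K)$ and the supremum of $d(\cdot,K_{\mathcal V})$ over sets of at most $j$ scenarios. Hence it is closed. Moreover, $d(y+tz,K_{\mathcal V})=d(y+tz,K)$ exactly when $y$ is the projection of $y+tz$ onto $K_{\mathcal V}$. This proves (ii).

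Finally, $v(\mathcal V)=v(RP)$ exactly when $x$ solves the problem with scenarios $\mathcal V$. Since $0\in\operatorname{dom}f$ and $0\in\operatorname{int}K_{\mathcal V}$, the subdifferential sum rule [20, Section 2.8] applies. It shows that this happens exactly when $-H^Tz\in\partial f(x)$ for some $z\in N_{K_{\mathcal V}}(Hx)\subseteq N_K(Hx)$. Taking $\mathcal V=\mathcal U$ gives nonemptiness, and (ii) gives the formula. □

For $r>0$ with $r\xi\notin K$, define

$$z(r):=r\xi-\Pi(r\xi),\qquad\Delta(r):=\frac{\langle\xi,z(r)\rangle}r,\qquad a(r):=\frac{\langle\xi,z(r)\rangle}{|z(r)|}.$$

These quantities depend on neither $f$ nor $n$.

**Theorem 4.2.** *Assume (4.1). Let $f$ be a deterministic admissible objective, and let $J\subseteq\{1,2,\dots,\infty\}$. Let $P_J$ be the probability that $(RP)$ has a solution and $\kappa(f,H)\in J$. Then*

$$P_J\le2\sqrt{2\pi}\ \mathbb E\big[\,|\xi|+\sqrt n\ ;\ \exists r>0:\ \kappa_0(r\xi)\in J,\ \Delta(r)\le n\,\big]. \tag{4.2}$$

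*If $f$ is linear and nonzero, then, writing $\eta=(\eta_1,\eta')\in\mathbb R\times\mathbb R^{n-1}$,*

$$P_J\le2\sqrt{2\pi}\ \mathbb E\big[\,|\xi|+|\eta|\ ;\ \exists r>0:\ \kappa_0(r\xi)\in J,\ |\eta'|^2-|\eta_1|a(r)\le\Delta(r)\le n\,\big]. \tag{4.3}$$

*Proof.* Let $\mathcal M$ be defined by $x^*\in\partial f(x)$ and $z\in N_K(z^*)$. It is maximal monotone. We first check nondegeneracy. On $\Sigma$ we have $z\ne0$, so the gauge $\gamma$ of $K$ equals $1$ at $z^*$. If $\zeta/|\zeta|$ were a secant direction, there would be boundary points $y_k,y_k'$ of $K$ and positive $t_k\to0$ with $y_k=(1+t_k)y_k'+o(t_k)$. Since $\gamma$ is Lipschitz, this would give $1=1+t_k+o(t_k)$, which is impossible.

Let $E:=\{\zeta:\kappa_0(z^*+z)\in J\}$. On the event defining $P_J$, Proposition 4.1(iii) provides a point of $\mathcal M\cap E$ satisfying (3.1). It has $z\ne0$ because $0\notin J$. Then $Hx$ is a boundary point of $K$, so $x\neq0$. Hence $P_J\le\mathbb P(\zeta_P\in E)$.

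Now take an auxiliary solution in $E$, and put $r:=|x|$. By (3.2), $r\xi=z^*+rb\nu$. Therefore

$$\Pi(r\xi)=z^*,\qquad\kappa_0(r\xi)\in J,\qquad a(r)=a,\qquad\Delta(r)=ab.$$

Apply (3.4) with $a+b\le|\xi|+|\eta|$. The event in (4.2) is independent of $\eta$, and $\mathbb E|\eta|\le\sqrt n$. This proves (4.2).

If $f$ is linear, rotation invariance allows us to assume that it depends only on $x_1$. The last $n-1$ coordinates of $x^*$ then vanish, so (3.2) gives $\eta'=a\theta'$, where $\theta=(\theta_1,\theta')$. Hence $ab=a\eta_1\theta_1+|\eta'|^2$, and (4.3) follows. □

With $J=\{2,3,\dots,\infty\}$, inequality (4.2) bounds the probability that $(RP)$ is solvable and has a duality gap. The bound is uniform in the objective.

## 5. Sharp threshold for robust second-order cone programming

Constraint (1.1) has the form (4.1). Here $S$ is the second-order cone in $\mathbb R^{1+m}$, $N=m(q+1)$, and

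$$Hx=(A_0x,[A_1x,\dots,A_qx]),\qquad\Phi_u(y,Y)=-(1,\,y+\rho Yu).$$

Thus $K$ is the unit ball of the norm $\|(y,Y)\|_\rho:=\max_{|u|\le1}|y+\rho Yu|$. When $n\le N$, the feasible set is almost surely compact, so $(RP)$ has a solution for every admissible $f$.

**Theorem 5.1.** *Consider $(RP)$ with the Gaussian constraint (1.1). Fix $\rho,\beta>0$, and let $m\to\infty$ with $q/m\to\beta$ and $n/m\to\alpha\in[0,\infty)$. The number $\alpha_c$ in (1.2) is positive, and the following statements hold with constants $c,C>0$ depending only on $\alpha,\beta,\rho$.*

(i) *Let $\alpha<\alpha_c$. For all large $m$ and each deterministic admissible $f$,*

$$\mathbb P\big(v(RP)=v(OLD)\big)\ge1-e^{-cm}.$$

(ii) *Let $\alpha>\alpha_c$ and $D>0$. For all large $m$ and each deterministic nonzero linear $f$, with probability at least $1-m^{-D}$,*

$$v(OLD)<v(RP)\qquad\text{and}\qquad c\,m^{2/5}\le\kappa(f,H)\le C\,m^{2/5}.$$

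(iii) *There is $\alpha_s=\alpha_s(\beta,\rho)>0$ with the following property. If $\alpha<\alpha_s$ and $m$ is large, then, with probability at least $1-e^{-cm}$, the equality $v(RP)=v(OLD)$ holds for all admissible $f$ simultaneously.*

We prepare the proof with three lemmas. Put $V(t):=\sqrt{1+t^2}+t\sqrt\beta$, so that $V=V(\rho)$, and put $\bar\sigma:=\rho(1+\sqrt\beta)$. Define

$$\mu_*(s):=s\rho V'(\rho)-\rho^2\,\frac{sV-1}{\ell^2}=\frac{\rho^2+\rho\sqrt\beta\,s}{\ell^2}. \tag{5.1}$$

Let $s_c$ be the positive root of $\mu_*(s)=\bar\sigma^2s^2$. Solving this quadratic gives

$$\alpha_c=V(V-1/s_c)/\ell^2. \tag{5.2}$$

Since $V^2\mu_*(1/V)-\bar\sigma^2=\rho\sqrt\beta\,(\ell-\rho)^2/\ell>0$, we have $s_c>1/V$. Hence $\alpha_c>0$.

Write $[\lambda,u]:=(\lambda,\rho\lambda u^T)$. For unit vectors $\lambda,u$, this is a rank-one $m\times(q+1)$ matrix with Frobenius norm $\ell$, and $\|w\|_\rho$ is the maximum of $\langle w,[\lambda,u]\rangle$ over such pairs. At a boundary point $(y,Y)$ of $K$, call a unit vector $u$ *active* if $|y+\rho Yu|=1$. The cone $N_K(y,Y)$ is generated by the matrices $[y+\rho Yu,u]$ with $u$ active. For any $u\in\mathcal U$, the cone $N_{K_{\{u\}}}(y,Y)$ is the ray through $[y+\rho Yu,u]$ if $|y+\rho Yu|=1$, and is zero otherwise.

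For small $\varepsilon>0$, let $\mathcal T_\varepsilon$ be the set of $w_0=(y_0,Y_0)$ such that

$$\big|\,\|w_0\|_t-V(t)\big|\le\varepsilon^2\ \text{ for }t\in\{\rho-\varepsilon,\rho,\rho+\varepsilon\},\qquad\big|\rho\|Y_0\|-\bar\sigma\big|\le\varepsilon^2. \tag{5.3}$$

The constants in $O(\cdot)$ below are independent of $\varepsilon$ and $m$.

**Lemma 5.2.** (i) *If $w_0\in\mathcal T_\varepsilon$ and unit vectors $\lambda,u$ satisfy $\langle w_0,[\lambda,u]\rangle\ge\|w_0\|_\rho-\varepsilon^2$, then*

$$\langle\lambda,Y_0u\rangle=V'(\rho)+O(\varepsilon).$$

(ii) *For large $m$, the vector $w_0=\xi/\sqrt m$ satisfies (5.3), even with the bounds $\varepsilon^2/2$, with probability at least $1-e^{-c(\varepsilon)m}$.*

(iii) *There are $c_1,c_2>0$ such that, for every $D$ and all large $m$, this vector satisfies*

$$c_1(i/m)^{2/3}\le\sigma_1(Y_0)-\sigma_i(Y_0)\le c_2(i/m)^{2/3}\quad\text{for }m^{1/3}\le i\le m^{1/2} \tag{5.4}$$

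*with probability at least $1-m^{-D}$.*

*Proof.* (i) It suffices to note that

$$\pm\varepsilon\langle\lambda,Y_0u\rangle\le\|w_0\|_{\rho\pm\varepsilon}-\|w_0\|_\rho+\varepsilon^2\le V(\rho\pm\varepsilon)-V(\rho)+3\varepsilon^2.$$

(ii) The four seminorms in (5.3) are $O(m^{-1/2})$-Lipschitz in $\xi$. By Gaussian concentration [19], it suffices to identify their limits in probability. The limit $\|Y_0\|\to1+\sqrt\beta$ is classical. We show that $\|w_0\|_\rho\to V(\rho)$ for every $\rho>0$.

For unit vectors,

$$|[\lambda,u]-[\lambda',u']|^2\le\ell^2|\lambda-\lambda'|^2+\rho^2|u-u'|^2.$$

The Sudakov–Fernique inequality [19] thus gives $\mathbb E\|w_0\|_\rho\le\ell+\rho\sqrt{q/m}$.

For the lower bound, bidiagonalize $Y_0$ starting from $\lambda_1=y_0/|y_0|$ (cf. [16]). This gives orthonormal systems $(\lambda_i)$ and $(u_i)$ in which the only nonzero entries of $Y_0$ are $\langle\lambda_i,Y_0u_i\rangle$ and $\langle\lambda_{i+1},Y_0u_i\rangle$. They are distributed as $\chi_{q-i+1}/\sqrt m$ and $\chi_{m-i}/\sqrt m$, so for fixed $i$ they tend to $\sqrt\beta$ and $1$. The vectors

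$$\lambda=\ell^{-1}\sum_{i\le k}(\rho/\ell)^{i-1}\lambda_i,\qquad u=\ell^{-1}\sum_{i\le k}(\rho/\ell)^{i-1}u_i$$

have norm at most $1$. As $m\to\infty$ and then $k\to\infty$, the value $\langle w_0,[\lambda,u]\rangle$ tends to $1/\ell+\rho\sqrt\beta+\rho^2/\ell=V$.

(iii) We use eigenvalue rigidity [5, Theorem 2.10]. For any $\varepsilon'>0$ and $D$, with probability at least $1-m^{-D}$ for large $m$, each $\sigma_i(Y_0)^2$ with $i\le m^{1/2}$ lies within $m^{-2/3+\varepsilon'}$ of its classical location for the Marchenko–Pastur law with ratio $q/m$. That density vanishes like a square root at its upper edge. So the $i$-th classical location is at distance of order $(i/m)^{2/3}$ from the edge. Taking $\varepsilon'<2/9$ gives (5.4). □

For $s>0$, put $z:=sw_0-\Pi(sw_0)$ and $\delta(s):=\langle w_0,z\rangle/s$. If $w_0=\xi/\sqrt m$ and $s=r\sqrt m$, then

$$r\xi=sw_0,\qquad\Delta(r)=m\,\delta(s),\qquad a(r)=\sqrt m\,\langle w_0,z\rangle/|z|. \tag{5.5}$$

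**Lemma 5.3.** *Fix $s_1\in(1/V,s_c)$. Let $\varepsilon$ be small enough, and let $w_0\in\mathcal T_\varepsilon$.*

(i) *For $1/\|w_0\|_\rho\le s\le s_1$, there is exactly one active vector at $\Pi(sw_0)$. Hence $\kappa_0(sw_0)\le1$ for all $s\le s_1$.*

(ii) *For $s\ge s_1$, we have $\delta(s)\ge V(V-1/s_1)/\ell^2-O(\varepsilon)$.*

*Proof.* (i) Put $V_0:=\|w_0\|_\rho$, and let unit vectors $\lambda,u$ attain this norm. Then $y_0+\rho Y_0u=V_0\lambda$ and $Y_0^T\lambda=\langle\lambda,Y_0u\rangle u$. Define

$$\tau:=(sV_0-1)/\ell^2,\qquad(y,Y):=sw_0-\tau[\lambda,u],\qquad M:=\rho Y.$$

Then $y+Mu=\lambda$ and $M^T\lambda=\mu u$, where $\mu:=\mu_0-\tau\rho^2$ and $\mu_0:=s\rho\langle\lambda,Y_0u\rangle$. By Lemma 5.2(i) and (5.1), $\mu=\mu_*(s)+O(\varepsilon)$. Since $s\le s_1<s_c$, it follows that $\mu>s^2\rho^2\|Y_0\|^2$ for small $\varepsilon$. Also,

$$M^TM=s^2\rho^2Y_0^TY_0-(\mu_0^2-\mu^2)uu^T,$$

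and $0<\mu\le\mu_0$. Hence $\|M\|^2<\mu$.

By Lemma 2.3, $(y,Y)$ is a boundary point of $K$ whose only active vector is $u$. Since $\tau[\lambda,u]$ is normal to $K$ there, $(y,Y)=\Pi(sw_0)$.

(ii) The formula for the projection gives $\delta(s_1)=V_0(V_0-1/s_1)/\ell^2$. The function $h(s):=d(sw_0,K)$ is convex and nonnegative, with $h(0)=0$. Therefore $\delta(s)=h'(s)h(s)/s$ is nondecreasing for $s\ge s_1$. □

**Lemma 5.4.** *Let $\alpha>\alpha_c$. There are $\varepsilon,c,C>0$ with the following property for all large $m$. Suppose that $w_0\in\mathcal T_\varepsilon$ satisfies (5.4), that $sw_0\notin K$, and that*

$$\alpha-\varepsilon-\varepsilon\,\frac{\langle w_0,z\rangle}{|z|}\le\delta(s)\le2\alpha. \tag{5.6}$$

*Then $c\,m^{2/5}\le\kappa_0(sw_0)\le C\,m^{2/5}$.*

*Proof.* **Step 1: the form of the normal.** Let $(y,Y):=\Pi(sw_0)$ and $M:=\rho Y$. Then

$$z=\tau\sum_i\pi_i\,[y+Mu_i,u_i]$$

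for some $\tau>0$, probability weights $\pi_i$ and active vectors $u_i$. Let $\mu$ be their common multiplier in Lemma 2.3. From $\mu=\langle y+Mu_i,Mu_i\rangle\le\|M\|\le\sqrt\mu$ we get $\|M\|^2\le\mu\le1$.

Let $\bar u$ and $\Gamma$ be the mean and covariance of the $u_i$ under these weights. Put

$$\bar\lambda:=y+M\bar u,\qquad t:=\operatorname{tr}\Gamma=1-|\bar u|^2,\qquad k:=\operatorname{rank}\Gamma.$$

Lemma 2.3 gives

$$z=\tau\big(\bar\lambda,\ \rho\bar\lambda\bar u^T+\rho M\Gamma\big),\qquad M^T\bar\lambda=\mu\bar u,\qquad M^TM\Gamma=\mu\Gamma. \tag{5.7}$$

Moreover, $\tau+|z|^2=\langle sw_0,z\rangle=s^2\delta(s)\le2\alpha s^2$.

For small $\varepsilon$ and large $m$, (5.3) and (5.4) give $\sigma_i(Y_0)\ge1$ for $i\le m^{1/2}$. If $s\ge2/\rho$, then $\|Y\|\le s/2$, and so

$$|z|^2\ge|sY_0-Y|^2\ge\lfloor m^{1/2}\rfloor s^2/4.$$

This is impossible for large $m$. Thus $1/(V+1)\le s\le2/\rho$ and $\tau=O(1)$. Also $\mu>0$, since otherwise $M=0$ and $Y_0$ would have rank at most one.

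**Step 2: the upper bound for $k$.** Let $\gamma_1\ge\dots\ge\gamma_k>0$ be the nonzero eigenvalues of $\Gamma$, with orthonormal eigenvectors $e_i$. By (5.7),

$$B:=M(I+\tau\rho^2\Gamma)=s\rho Y_0-\tau\rho^2\bar\lambda\bar u^T.$$

The singular values of $B$ are $b_i=\sqrt\mu\,(1+\tau\rho^2\gamma_i)$ for $i\le k$, and $b_i\le\sqrt\mu$ for $i>k$. Hence

$$\Theta:=\sum_{i\le k}(b_i-\sqrt\mu)=\sqrt\mu\,\tau\rho^2t=O(1). \tag{5.8}$$

Write $\sigma_i:=\sigma_i(s\rho Y_0)$. Interlacing for rank-one perturbations gives $\sigma_{i+1}\le b_i$ and $b_{i+1}\le\sigma_i$. If $k\ge1$, we also have $b_1\le\sigma_1$, because $Me_1/\sqrt\mu$ is a unit vector and

$$\langle s\rho Y_0e_1,\,Me_1/\sqrt\mu\rangle=b_1+\tau\rho^2\sqrt\mu\,\langle\bar u,e_1\rangle^2.$$

Fix an integer $L$ with $c_1L^{2/3}\ge2c_2$, and let $j:=\lceil C_0m^{2/5}\rceil$. If $k>Lj$, then $\sqrt\mu<b_k\le\sigma_{Lj}$, while $b_i\ge\sigma_j$ for $i<j$. By (5.4),

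$$\Theta\ge(j-1)(\sigma_j-\sigma_{Lj})\ge s\rho c_2\,(j-1)(j/m)^{2/3}.$$

This contradicts (5.8) when the constant $C_0$ is large. Therefore $k=O(m^{2/5})$. For large $m$ it follows that

$$\sqrt\mu\ge\sigma_{k+2}\ge s\bar\sigma-O(\varepsilon). \tag{5.9}$$

**Step 3: the trace $t$ is bounded below.** Some $u=u_i$ satisfies $|u-\bar u|^2\le t$. Put $\lambda:=y+Mu$. Since $\|M\|\le1$ and $\sum_j\pi_j|u_j-u|^2\le2t$, we have

$$\big|z/\tau-[\lambda,u]\big|=O(\sqrt t).$$

Using $sw_0=(y,Y)+z$ and $|z|\le\tau\ell$, we obtain

$$s\|w_0\|_\rho\le1+\tau\ell^2,\qquad\langle sw_0,[\lambda,u]\rangle=1+\tau\ell^2+O(\sqrt t), \tag{5.10}$$

and also

$$s\rho\langle\lambda,Y_0u\rangle=\mu+\tau\rho^2+O(\sqrt t).$$

Suppose that $t\le\varepsilon^5$. For small $\varepsilon$, Lemma 5.2(i) then applies to $\lambda,u$. It yields

$$\tau=(sV-1)/\ell^2+O(\varepsilon),\qquad\mu=\mu_*(s)+O(\varepsilon).$$

By (5.9), $\bar\sigma^2s^2\le\mu_*(s)+O(\varepsilon)$, so $s\le s_c+O(\varepsilon)$. Since $\langle w_0,z\rangle\le\tau\|w_0\|_\rho$ and $|z|=\tau(\ell+O(\varepsilon))$, we get from (5.2)

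$$\frac{\langle w_0,z\rangle}{|z|}=O(1),\qquad\delta(s)\le\frac{V(V-1/s)}{\ell^2}+O(\varepsilon)\le\alpha_c+O(\varepsilon).$$

For small $\varepsilon$, this contradicts (5.6).

Fix such an $\varepsilon$, also small enough for Lemma 5.3 with some fixed $s_1\in(1/V,s_c)$. Then $t>\varepsilon^5$. There are thus several active vectors, so $s>s_1$. By the first inequality in (5.10), $\tau$ is bounded below by a positive constant. By (5.8) and (5.9), so is $\Theta$.

**Step 4: the lower bound for $k$.** By Step 2 and (5.4),

$$\Theta\le k(\sigma_1-\sigma_{k+2})=O\Big(k\big((k+m^{1/3})/m\big)^{2/3}\Big).$$

Since $\Theta$ is bounded below, $k\ge c\,m^{2/5}$.

**Step 5: from rank to scenarios.** It remains to show that $k\le\kappa_0(sw_0)\le2k$.

If $z\in N_{K_{\mathcal V}}(y,Y)$ with $\mathcal V$ finite, the normal cone sum rule expresses $z$ as a sum of $\operatorname{card}\mathcal V$ matrices of rank at most one. By (5.7), $\operatorname{rank}z\ge\operatorname{rank}M\Gamma=k$. This gives the lower bound.

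For the upper bound, the line $\bar u+\mathbb Re_i$ meets the unit sphere at two points $\bar u+r_i^\pm e_i$, where $r_i^+r_i^-=-t$. Both points are active by Lemma 2.3. The probability measure on them with mean $\bar u$ has covariance $t\,e_ie_i^T$. Mixing these measures with weights $\gamma_i/t$ gives a measure on at most $2k$ active vectors, with mean $\bar u$ and covariance $\Gamma$. By (5.7), it represents the same normal $z$. Proposition 4.1(ii) completes the proof. □

*Proof of Theorem 5.1.* Put $w_0:=\xi/\sqrt m$. By the Cauchy–Schwarz inequality, the right sides of (4.2) and (4.3) are at most $O(m)$ times the square root of the probability of the event appearing in them.

(i) By (5.2), we can choose $s_1\in(1/V,s_c)$ with $V(V-1/s_1)/\ell^2>\alpha$. Let $\varepsilon$ be small and $m$ large. If $w_0\in\mathcal T_\varepsilon$, then Lemma 5.3 and (5.5) show that $\kappa_0(r\xi)\ge2$ implies $\Delta(r)>n$. Apply (4.2) with $J=\{2,3,\dots,\infty\}$, and then Lemma 5.2(ii) and Proposition 4.1(i).

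(ii) Take $\varepsilon,c,C$ from Lemma 5.4. Consider the conditions

$$w_0\in\mathcal T_\varepsilon,\qquad(5.4),\qquad|\eta_1|\le\varepsilon\sqrt m,\qquad|\eta'|^2\ge(\alpha-\varepsilon)m.$$

By Lemma 5.2 and Gaussian concentration, the probability that one of them fails decays faster than every power of $m$. When they all hold and $m$ is large, the inequalities for $\Delta(r)$ in (4.3) imply (5.6). Apply (4.3) with

$$J:=\{1,2,\dots,\infty\}\setminus[c\,m^{2/5},\,C\,m^{2/5}].$$

By Lemma 5.4, $P_J\le m^{-D}$ for large $m$. Almost surely $\kappa(f,H)\ne0$, since $\inf f=-\infty<v(RP)$. This proves the bounds on $\kappa(f,H)$, and the gap follows from Proposition 4.1(i).

(iii) Fix $s_1$ and $\varepsilon$ for which Lemma 5.3 holds. For each unit vector $x$, the vector $Hx$ has the law of $\xi$. Take an $\varepsilon'$-net of the unit sphere with at most $(3/\varepsilon')^n$ points. By Lemma 5.2(ii), with probability at least $1-(3/\varepsilon')^ne^{-c(\varepsilon)m}$, the vector $Hx/\sqrt m$ satisfies (5.3) with the bounds $\varepsilon^2/2$ at every net point.

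The maximum of a seminorm on the sphere is at most $(1-\varepsilon')^{-1}$ times its maximum on the net. So each of the four seminorms changes by $O(\varepsilon')$ between a point of the sphere and a nearest net point. If $\varepsilon'$ is a small multiple of $\varepsilon^2$, then $Hx/\sqrt m\in\mathcal T_\varepsilon$ for every unit vector $x$. The failure probability is exponentially small when

$$\alpha<\alpha_s:=c(\varepsilon)/\log(3/\varepsilon').$$

On this event, Lemma 5.3(i) with $s=1/\|w_0\|_\rho$ shows that every boundary point of $K$ in the range of $H$ has exactly one active vector. By Proposition 4.1, $\kappa(f,H)\le1$ and $v(RP)=v(OLD)$ for all admissible $f$. □

**Remark 5.5.** (a) The mappings $g_u$ in (1.1) are continuous, so $(CQ)$ is equivalent to stable Lagrange duality by [10, Theorem 4.2]. Thus, with high probability, $(CQ)$ holds for all admissible $f$ when $\alpha<\alpha_s$, and it fails for $f=0$ when $\alpha>\alpha_c$. We do not claim that $\alpha_s$ is optimal.

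(b) The second dual $(RLD)$ of [10] is obtained from $(OLD)$ by exchanging $\sup_u$ and $\inf_x$. For (1.1), the Lagrangian is affine in $u$ and $\mathcal U$ is compact and convex, so the minimax theorem gives $v(RLD)=v(OLD)$. Theorem 5.1 therefore holds for this dual as well.

(c) Related questions for other random models are studied in [6], which treats exactness of semidefinite relaxations of quadratic programs, and in [22], which treats ranks of solutions of semidefinite programs.
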